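# Adversarial Bandits with Asynchronous Agents and Directed Feedback: The Worst-Case Regret Has a Second Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that play one $K$-armed bandit against an oblivious adversary. The agents are activated at random with different rates and share their observations immediately. Each may pull any arm, but a pull reveals only the local arms prescribed by that agent's directed feedback graph. We bound the minimax regret of every such system through two covering times. When the agents share one graph, we prove a matching worst-case lower bound. Among strongly observable graphs with independence number $\alpha$ whose largest acyclic vertex set has size $m$, the largest minimax regret over $T\ge K$ pulls is

$$\Theta\Big(\sqrt{\alpha T\,\log(eK/\alpha)\,\log(em/\alpha)}\Big).$$

An extra logarithm is therefore unavoidable for directed graphs. For one-sided feedback, where arm $a$ reveals every arm $i\ge a$, the minimax regret for $T\ge K$ is $\Theta(\sqrt T\log K)$, compared with $\Theta(\sqrt{T\log K})$ under full information. Heterogeneous agents can incur the extra logarithm even when all their graphs are undirected. The upper bound uses a minimax argument and does not provide an efficient algorithm.

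## 1 Introduction

The difficulty of online learning depends on what an action reveals. With $K$ arms and $T\ge K$ pulls, the minimax regret is of order $\sqrt{KT}$ if a pull reveals only its own reward [1]. It is of order $\sqrt{T\log K}$ if a pull reveals all rewards.

Yang et al. [2] introduced a cooperative model, `FC-CMA2B`, in which the feedback also depends on who acts. Their agents have different action rates and may pull any arm, but observe only local arms. They left the optimal regret open. Feedback graphs [3] describe such constraints in general: an edge from $a$ to $i$ means that pulling $a$ reveals $i$. An agent of [2] has a graph consisting of self-loops on its local arms.

Even for one agent, the worst-case regret has been known up to constants only for undirected graphs. For independence number $\alpha$, Eldowa et al. [4] proved an upper bound of $O(\sqrt{\alpha T\log(eK/\alpha)})$, and Chen, He and Zhang [5] matched it on disjoint cliques. For directed graphs with self-loops, Alon et al. [6] obtained $O(\sqrt{mT\log K})$, where $m$ is the size of the largest acyclic vertex set. Bounds in terms of $\alpha$ carry a further logarithm, as in $O(\sqrt{\alpha T}\log(KT))$ [7, 8]. Later work removed $T$ from the logarithms but retained a factor of at least $\log K$ when $\alpha=1$ [4, 9, 10]. Results for individual graphs [11] and for random graphs [12] leave polylogarithmic gaps. To our knowledge, no earlier lower bound for strongly observable graphs exceeds the undirected rate.

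In this paper, we give each agent of [2] its own directed graph on its local arms and allow adversarial rewards. Agents are activated at random, as in [13]. We study worst-case regret, and do not address the gap-dependent stochastic question of [2].

The main difficulty is that the arms that provide information can become bad over time. An arm that is well observed now may later be visible only through costly pulls. We determine how much an adversary can gain from this in the worst case.

**Contributions.** Our results are the following.

*A lower bound with two logarithms.* For all $\alpha\le m\le K$ we construct a fixed graph with regret $\Omega(\sqrt{\alpha T\log(eK/\alpha)\log(em/\alpha)})$ for $T\ge K$. The construction moves the arms toward a front, where they become expensive to observe. The best arm earns its advantage across logarithmically many distances from the front.

*A matching upper bound.* We prove an upper bound for every system of agents, which matches the lower bound on these graphs at every horizon. For a common graph, its dependence on $m$ is logarithmic. The main tool is a maximal inequality that bounds the probability that the best arm ever becomes hard to observe.

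*The effect of heterogeneity.* A single undirected graph never incurs the second logarithm. We construct agents with undirected graphs that together incur it in full.

## 2 Problem Setup

**Constrained feedback with side observations.** There are agents $\mathcal A=\{1,\dots,M\}$ and arms $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. Agent $j$ has a local set $\mathcal K_j$ and an action rate $\theta_j>0$, normalized so that $\sum_j\theta_j=1$. Every arm is local to some agent.

When agent $j$ pulls arm $a$, it observes the rewards of a set $N_j(a)\subseteq\mathcal K_j$. We require $a\in N_j(a)$ for local arms and $N_j(a)=\emptyset$ for external arms. These sets form the agent's feedback graph. The feedback of [2] is the case $N_j(a)=\{a\}$ for local $a$.

An adversary fixes rewards $x_t(i)\in[0,1]$ in advance. In round $t\le T$, one agent is drawn independently from $\theta$. It pulls an arm $I_t$ and broadcasts its identity, its pull and its observations. The agents know the system and $T$, and have shared randomness. The regret is

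$$R_T=\max_{i}\sum_{t=1}^Tx_t(i)-\mathbb E\sum_{t=1}^Tx_t(I_t).$$

The minimax regret $R_T^*$ is the smallest worst-case regret of any algorithm.

**Additional notation.** Logarithms are natural, and $c,C>0$ denote universal constants. For a vector $w\ge0$, let $|w|=\sum_kw(k)$.

A *rule* is an array $q(j,a)\ge0$ with $\sum_aq(j,a)=\theta_j$. It gives the joint law of the active agent and its pull. Its *marginal* and its *observation vector* are

$$\bar q(a)=\sum_jq(j,a),\qquad o_q(k)=\sum_{j,a}q(j,a)\,\mathbf 1\{k\in N_j(a)\}.$$

A *partial rule* satisfies only $\sum_aq(j,a)\le\theta_j$. Because every agent may pull every arm, a partial rule whose marginal is at most a probability vector $p$ extends to a rule with marginal $p$.

We use three parameters.

- The *covering time* $\beta$ is the smallest number such that, for every nonempty $S\subseteq\mathcal K$, some rule pulls only arms of $S$ and observes each of them with probability at least $1/\beta$.
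- The *ordered covering time* $\gamma$ is defined in the same way over all linearly ordered sets $S$. Here an observation of $k$ counts only if the pulled arm is $k$ or comes after $k$.
- The *smallest local rate* is $\sigma=\min_k\sum_{j:k\in\mathcal K_j}\theta_j$.

Considering singletons and uniform pulls gives $1/\sigma\le\beta\le\gamma\le K/\sigma$. For the feedback of [2], Hall's theorem gives

$$\beta=\gamma=\max_{S\ne\emptyset}\frac{|S|}{\sum_{j:\mathcal K_j\cap S\ne\emptyset}\theta_j}.$$

For a directed graph, $\alpha$ is the largest size of a vertex set spanning no edge, and $m$ is the largest size of a vertex set spanning no directed cycle. Self-loops are ignored in both definitions. If all agents share one graph with all self-loops, then $\sigma=1$, $\alpha\le\beta\le2\alpha$ and $\gamma=m$ (Appendix A.2).

## 3 Algorithm Design

We first design an algorithm for a known prior on reward tables in $\{0,1\}^{T\times K}$. Let $i^*$ be the best arm in hindsight, with ties broken in a fixed way. Let $\mathcal F_t$ be the history before round $t$, and put $p_t(k)=\Pr(i^*=k\mid\mathcal F_t)$.

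The algorithm is a form of Thompson sampling, in that its rule always has marginal $p_t$. Its two stages decide which agents make which pulls.

### 3.1 Stage 1: Assigning pulls by elimination

Given a probability vector $p$, treat $p(k)$ as the budget of arm $k$. Let $S$ be the set of arms with budget remaining, and let $q_S$ be a rule from the definition of $\beta$. Spend the budgets at rates $\bar q_S$ until some arm runs out, remove that arm, and repeat. This resembles the simultaneous eating procedure of [14].

**Lemma 1** *For every probability vector $p$, there is a rule $q$ with marginal $p$ such that*

$$p\{k:\beta\,o_q(k)\le z\}\le z\qquad\text{for all }z\in[0,1].\tag{1}$$

*Proof.* Budget is spent at total rate one, so the procedure lasts one unit of time. Let $q$ be the time average of the rules used. Its marginal is $p$. An arm removed at time $z_k$ has $o_q(k)\ge z_k/\beta$. The arms removed by time $z$ have total initial budget at most $z$. ∎

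Thus, for $k\sim p$, the variable $\beta\,o_q(k)$ stochastically dominates a uniform variable on $[0,1]$.

### 3.2 Stage 2: Protecting rarely observed arms

Stage 1 can leave some arms with very small observation probabilities. The procedure `Protect`$(\xi)$ keeps these probabilities above a threshold $\xi$ for as long as it can.

Each arm carries a charge $\phi(k)\in[0,1]$, initially zero, and is *protected* while $\phi(k)<1$. In round $t$, the procedure first sets $\phi(k)=1$ for all arms with $p_t(k)=0$. If some rule with marginal $p_t$ observes every protected arm with probability at least $\xi$, it returns that rule.

Otherwise, the minimax theorem gives a nonzero $w\ge0$, supported on protected arms, such that

$$\langle w,o_q\rangle\le\xi|w|\qquad\text{for every rule }q\text{ with marginal }p_t.\tag{2}$$

The procedure adds $w(k)/p_t(k)$ to the charge of each protected arm. Here $w$ is scaled so that all charges stay at most one and some protected arm reaches charge one. It then repeats the test. Every such *charging step* ends the protection of an arm, so there are at most $K$ of them. All choices are made in a fixed deterministic way.

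---

**Algorithm 1** `EP-TS`: Eliminate-and-Protect Thompson Sampling

1. **Initialization:** for each level $s\ge1$, start a copy of `Protect`$(2^{-s}/\gamma)$.
2. **for** each round $t$ **do**
3. &emsp;Compute the posterior $p_t$.
4. &emsp;Let $q_t^{\rm el}$ be the rule of Lemma 1 for $p_t$. &emsp;▷ *Stage 1*
5. &emsp;Let $q_t^s$ be the rule returned at level $s$. &emsp;▷ *Stage 2*
6. &emsp;Set $q_t(j,a)=\frac13q_t^{\rm el}(j,a)+\frac13\theta_jp_t(a)+\frac13\sum_{s\ge1}2^{-s}q_t^s(j,a)$.
7. &emsp;The active agent $j$ pulls $a$ with probability $q_t(j,a)/\theta_j$ and broadcasts.
8. **end for**

---

### 3.3 Removing the prior

We use the duality argument of [15, 16]. There are finitely many binary tables and finitely many deterministic policies. By von Neumann's theorem, a bound on the Bayesian regret that holds for every prior is attained on all binary tables by one randomized policy.

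For rewards in $[0,1]$, the agents replace each observation by a Bernoulli draw with that mean. This amounts to playing on a random binary table. The agents' expected reward is unchanged, and the expected reward of the best arm in hindsight does not decrease. It therefore suffices to bound the Bayesian regret of `EP-TS`.

## 4 Regret Results

For $1\le\beta\le\gamma\le\kappa$, define

$$\Lambda_1=1+\log\frac\kappa\beta,\qquad \Lambda_2=1+\log^+\min\Big\{\frac\gamma\beta,\frac T{\beta\Lambda_1}\Big\},$$

$$\rho(\beta,\gamma,\kappa,T)=\min\Big\{T,\sqrt{\beta T\Lambda_1\Lambda_2}\Big\},$$

where $\log^+y=\max\{\log y,0\}$.

**Theorem 1 (Regret Lower Bound)** *For all integers $1\le\alpha\le m\le K$ with $K\ge2$, there is a graph on $K$ arms with all self-loops and parameters $\alpha,m$ that has the following property. If all agents have this graph, then for every $T\ge1$,*

$$R_T^*\ge c\,\rho(\alpha,m,K,T).$$

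*For $\alpha=1$ and $m=K$, the graph is the one-sided feedback graph $N(a)=\{a,\dots,K\}$.*

**Theorem 2 (Regret Upper Bound)** *For every system of Section 2 and every $T\ge1$,*

$$R_T^*\le C\,\rho(\beta,\gamma,K/\sigma,T).$$

The single-agent consequence also allows missing self-loops. A graph is *strongly observable* if every arm has a self-loop or is revealed by every other arm [8].

**Corollary 1** *Among strongly observable graphs on $K\ge2$ arms with parameters $\alpha$ and $m$, the largest minimax regret is $\Theta(\rho(\alpha,m,K,T))$ for every $T\ge1$. For $T\ge K$ this is*

$$\Theta\Big(\sqrt{\alpha T\log(eK/\alpha)\log(em/\alpha)}\Big).$$

*In particular, for $T\ge K$ the worst case given only $\alpha$ and $K$ is $\Theta(\sqrt{\alpha T}\log(eK/\alpha))$, and one-sided feedback has minimax regret $\Theta(\sqrt T\log K)$.*

An undirected graph has $m=\alpha$, so the second logarithm disappears. This is no longer true once agents have different graphs.

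**Theorem 3 (Heterogeneous Agents with Undirected Graphs)** *For every prime $r\ge257$, there is a system with $K=r^4$ arms and $r^2$ agents of equal rate in which every graph is undirected and every arm is local to every agent. It satisfies $\beta\le2r$ and*

$$R_T^*\ge c\sqrt{\beta T}\,\log K\qquad\text{for all }T\ge r^3.$$

Two further bounds follow from standard arguments.

**Proposition 1** *Every system of Section 2 satisfies the following.*

*(a) If $T\ge\beta^3$, then $R_T^*\ge\sqrt{\beta T}/40$.*

*(b) If the reward vectors are i.i.d. over time, phased elimination has expected regret $O(\sqrt{\beta T\log(KT)})$ against the arm with the best mean.*

By part (a), Theorem 2 is within a factor $O(\log K)$ of optimal for each individual system when $T\ge\beta^3$. Part (b) extends a bound of Zhao and Chen [17] for one-sided feedback. For that feedback and $T=K$, adversarial regret exceeds stochastic regret by a factor $\Omega(\sqrt{\log K})$.

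Corollary 1, Theorem 3 and Proposition 1 are proved in Appendix A.

### 4.1 A Proof for Theorem 1

Both lower bounds with two logarithms come from one lemma. Suppose the arms are partitioned into *blocks*, each having a *position* in $\{1,\dots,H\}$. Write $h(\cdot)$ for the position of a block or of an arm. A pull *touches* a block if it reveals an arm of that block. Let $\mathcal H=\sum_{d=1}^H1/d$.

**Lemma 2** *Suppose that each position holds $n$ blocks and that each block has at least $D\ge256$ arms. Suppose also that a pull at position $h$, by any agent, touches at most $b$ blocks in each position $h'\ge h$ and at most $b/H$ blocks in each position $h'<h$. Then, for $T\ge H$,*

$$R_T^*\ge c\min\Big\{\frac{T\mathcal H}H,\ \sqrt{\frac nb\,T\,\mathcal H\log D}\Big\}.$$

*Proof.* Fix an algorithm with worst-case regret $R$. Divide time into $H$ epochs of $\tau=\lfloor T/H\rfloor$ rounds, and set all rewards to zero in any remaining rounds. Put

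$$\Delta=\min\Big\{\frac14,\ \frac1{54}\sqrt{\frac{nH\log D}{b\tau\mathcal H}}\Big\},\qquad B=\tau\Delta\mathcal H.$$

We show that $R\ge B/16$, which suffices because $\tau\ge T/(2H)$. We may assume that $R\le B$.

*Step 1: the reward distributions.* For a round $t$ in epoch $s$, the distance of arm $i$ from the front is

$$d_t(i)=\max\{1,\ h(i)-s+1\}.$$

The same notation applies to blocks. Under $\mathbb P_0$, the rewards are independent Bernoulli variables with means $\frac12-\Delta/d_t(i)$. The law $\mathbb P_i$ differs only in that arm $i$ has mean $\frac12+\Delta/d_t(i)$.

Under $\mathbb P_0$, the means of an arm at position $H$ fall short of $\frac12$ by $B$ in total. Comparing the algorithm with that arm gives

$$\mathbb E_0\sum_{t\le H\tau}\frac\Delta{d_t(I_t)}\le R+B\le2B.\tag{3}$$

*Step 2: some block is poorly observed.* For a block $g$, define

$$V_g=\sum_{t\le h(g)\tau}\mathbf 1\{g\text{ is touched in round }t\}\,\frac{\Delta^2}{d_t(g)^2}.$$

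In epoch $s$, only positions $h\ge s$ contribute to $\sum_gV_g$, and these positions have distinct distances. A pull at distance $d\le H$ therefore adds at most

$$b\Delta^2\sum_{d'\ge d}\frac1{d'^2}+\frac bH\Delta^2\sum_{d'\ge1}\frac1{d'^2}\le\frac{4b\Delta^2}d.$$

By (3), $\sum_g\mathbb E_0V_g\le8b\Delta B$. At least $nH/2$ blocks have position above $H/2$, so one such block $g$ satisfies

$$\mathbb E_0V_g\le\frac{16b\tau\mathcal H\Delta^2}{nH}\le\frac u4,\qquad\text{where }u=\frac{\log D}{44}.$$

By Markov's inequality, the event $\mathcal E=\{V_g\le u\}$ has $\mathbb P_0(\mathcal E)\ge3/4$.

*Step 3: a good arm in this block is often missed.* Fix $D$ arms of $g$, and let $i$ range over them. Let $L_i$ be the product of the likelihood ratios, of $\mathbb P_i$ to $\mathbb P_0$, of the observed rewards $x_t(i)$ with $t\le h(g)\tau$. We include round $t$ only if the sum defining $V_g$, taken through round $t$, is at most $u$. On $\mathcal E$, the variable $L_i$ is the likelihood ratio of the whole history through round $h(g)\tau$.

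Whether a factor is included is decided before $x_t$ is seen, and different arms have independent rewards. Hence $\mathbb E_0L_i=1$ and $\mathbb E_0L_iL_{i'}=1$ for $i\ne i'$.

With $\eta=\Delta/d_t(g)\le1/4$, an included factor has conditional second moment

$$1+\frac{4\eta^2}{1/4-\eta^2}\le e^{22\eta^2}.$$

The included values of $\eta^2$ always sum to at most $u$. Therefore $\mathbb E_0L_i^2\le e^{22u}=\sqrt D$. For $\bar L=\frac1D\sum_iL_i$, it follows that

$$\mathbb E_0|\bar L-1|\le D^{-1/4},\qquad \frac1D\mathbb E_0\max_iL_i\le\frac1D\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}\le D^{-1/4}.$$

Let $F_i$ be the event that

$$\sum_{t\le h(g)\tau}\frac{\mathbf 1\{I_t=i\}}{d_t(g)}>\frac12\sum_{t\le h(g)\tau}\frac1{d_t(g)}.$$

These events are disjoint. Since $D^{-1/4}\le1/4$,

$$\frac1D\sum_i\mathbb P_i(\mathcal E\setminus F_i)\ge\mathbb E_0[\bar L\mathbf 1_{\mathcal E}]-\frac1D\mathbb E_0\max_iL_i\ge\frac34-\frac14-\frac14=\frac14.$$

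*Step 4: the regret.* Choose $i$ with $\mathbb P_i(F_i^c)\ge1/4$. Under $\mathbb P_i$, arm $i$ has the largest mean in every round. In the first $H\tau$ rounds, any other pull loses at least $\Delta/d_t(g)$ in mean. On $F_i^c$, these losses total at least

$$\frac{\tau\Delta}2\sum_{d\le h(g)}\frac1d\ge\frac B4,$$

because $h(g)>H/2$. Thus $R\ge B/16$. ∎

This proof applies to any activation schedule that is independent of the rewards.

*The graph.* Split the arms as evenly as possible into $m$ cliques, each with all self-loops and with edges in both directions. Split the cliques as evenly as possible into $\alpha$ chains. Within a chain, add all edges from earlier cliques to later ones. A largest independent set takes one arm per chain, and a largest acyclic set takes one arm per clique. The parameters are therefore $\alpha$ and $m$. Below, $\Lambda_1$ and $\Lambda_2$ refer to $(\alpha,m,K,T)$.

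*Case I: $K/\alpha<2^{20}$.* Both logarithms are bounded, so it suffices to prove $R_T^*\ge c\min\{T,\sqrt{\alpha T}\}$. For $\alpha\ge2$, give all arms of a chain the same reward. This is an $\alpha$-armed bandit, whose minimax regret is at least $\frac1{20}\min\{T,\sqrt{\alpha T}\}$ [18]. For $\alpha=1$ we have $\beta=1$, and Proposition 1(a) applies.

*Case II: $K/\alpha\ge2^{20}$.* Let

$$H=\max\Big\{1,\Big\lfloor\sqrt{\min\{m/\alpha,\ T/(\alpha\Lambda_1)\}}\Big\rfloor\Big\}.$$

Cut each chain as evenly as possible into $H$ runs of consecutive cliques, and use the runs as blocks. Each block has at least

$$\frac m{2\alpha H}\cdot\frac K{2m}\ge\frac14\sqrt{K/\alpha}\ge256$$

arms. Lemma 2 applies with $n=\alpha$, $b=1$, $\log D\ge c\Lambda_1$ and $\mathcal H\ge c\Lambda_2$.

If $T<\alpha\Lambda_1$, then $H=1$ and $T\mathcal H/H=T$. Otherwise $T\mathcal H/H\ge\sqrt{\alpha T\Lambda_1\mathcal H}$. In both cases the lemma gives $R_T^*\ge c\,\rho(\alpha,m,K,T)$. ∎

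### 4.2 A Proof for Theorem 2

The main ingredient is the following maximal inequality, proved in Appendix A.1.

**Lemma 3** *However the agents play, the probability that $i^*$ ever loses protection under `Protect`$(\xi)$ is at most $4\gamma\xi$.*

We combine it with the information-theoretic analysis of Thompson sampling [19, 16, 9]. The tuning of the exponent below follows [4]. A related treatment of rarely played arms appears in [20].

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $o_t=o_{q_t}$ and $o_t^{\rm el}=o_{q_t^{\rm el}}$. Terms with zero posterior probability are omitted. Define

$$\delta_t(i,k)=\mathbb E_t[x_t(k)\mid i^*=i]-\mathbb E_t[x_t(k)],\qquad r_t(k)=p_t(k)\,\delta_t(k,k).$$

Given $\mathcal F_t$, the active agent and its pull are independent of the reward table, and $I_t\sim p_t$. The Bayesian regret is therefore $\mathbb E\sum_t\sum_kr_t(k)$.

*Information gained in one round.* Let $W_t(i)=\mathbb E_t\big(\sqrt{p_{t+1}(i)}-\sqrt{p_t(i)}\big)^2$. Condition on an agent and a pull that reveal arm $k$. Let $P$ be the law of the observation, and let $P^i$ be its law given $i^*=i$. By Bayes' rule, the conditional value of the expectation defining $W_t(i)$ is

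$$p_t(i)\sum_y\Big(\sqrt{P^i(y)}-\sqrt{P(y)}\Big)^2\ge p_t(i)\,\mathrm{TV}(P^i,P)^2\ge p_t(i)\,\delta_t(i,k)^2.$$

Hence, for all $i$ and $k$,

$$W_t(i)\ge o_t(k)\,p_t(i)\,\delta_t(i,k)^2.\tag{4}$$

Set $\varepsilon=1/(2\Lambda_1)\le1/2$. The weighted AM–GM inequality gives

$$y^{1-\varepsilon}\le(1-2\varepsilon)y+2\varepsilon\sqrt y=1+(1-\varepsilon)(y-1)-\varepsilon(\sqrt y-1)^2.$$

Apply this to $y=p_{t+1}(i)/p_t(i)$, which has conditional mean one. We obtain

$$\varepsilon\,p_t(i)^{-\varepsilon}W_t(i)\le p_t(i)^{1-\varepsilon}-\mathbb E_t\,p_{t+1}(i)^{1-\varepsilon}.\tag{5}$$

**Lemma 4** *Let $z\in(0,1]$. Let $U_t\subseteq\mathcal K$ be $\mathcal F_t$-measurable sets such that $o_t(k)\ge z/(3\beta)$ for all $k\in U_t$. Put $f=\Pr(i^*\in U_t\text{ for some }t)$. Then*

$$\mathbb E\sum_t\sum_{k\in U_t}|r_t(k)|\le f^{1/4}\sqrt{10\,\beta T\Lambda_1\big(1+\log(1/z)\big)}.$$

*Proof.* By Cauchy–Schwarz and (4), the square of the left side is at most

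$$\Big(\mathbb E\sum_t\sum_{k\in U_t}\frac{p_t(k)^{1+\varepsilon}}{o_t(k)}\Big)\Big(\mathbb E\sum_t\sum_{k\in U_t}p_t(k)^{-\varepsilon}W_t(k)\Big).$$

For the first factor, let $v_t(k)=\min\{1,\max\{z,\beta o_t^{\rm el}(k)\}\}$. On $U_t$ we have both $o_t(k)\ge v_t(k)/(3\beta)$ and $o_t(k)\ge\sigma p_t(k)/3$. Taking a weighted geometric mean and using $v_t(k)\le1$ gives

$$o_t(k)\ge\frac{v_t(k)}{3\beta}\big(\sigma\beta\,p_t(k)\big)^\varepsilon.$$

By (1),

$$\sum_k\frac{p_t(k)}{v_t(k)}\le\int_0^1\frac{dy}{\max\{y,z\}}=1+\log\frac1z.$$

The first factor is thus at most $3\beta T(\sigma\beta)^{-\varepsilon}(1+\log(1/z))$.

For the second factor, let $\tau_k$ be the first round with $k\in U_t$. Sum (5) from round $\tau_k$ onward, and then apply Jensen's inequality twice. The second factor is at most

$$\frac1\varepsilon\sum_k\mathbb E\big[p_{\tau_k}(k)^{1-\varepsilon}\mathbf 1\{\tau_k\le T\}\big]\le\frac1\varepsilon\sum_k\Pr(i^*=k,\ \tau_k\le T)^{1-\varepsilon}\le\frac{K^\varepsilon f^{1-\varepsilon}}\varepsilon.$$

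Finally, $(K/(\sigma\beta))^\varepsilon\le\sqrt e$, $f^{1-\varepsilon}\le\sqrt f$ and $6\sqrt e<10$. ∎

We apply Lemma 4 in two ways.

*Bound I: using the protection levels.* Let $U_t^s$ contain the arms that, after Stage 2 of round $t$, are protected at level $s$ and at no lower level. These arms have $o_t(k)\ge4^{-s}/(3\gamma)$, so we may take $z=4^{-s}\beta/\gamma$.

For $s\ge2$, these arms have lost protection at level $s-1$. Lemma 3 then gives $f\le2^{3-s}$, which also holds trivially for $s=1$. By the same lemma, arms that are unprotected at every level have posterior mass zero almost surely. The regret is therefore at most

$$\sum_{s\ge1}2^{(3-s)/4}\sqrt{10\,\beta T\Lambda_1\big(1+\log(\gamma/\beta)+s\log4\big)}\le C\sqrt{\beta T\Lambda_1\big(1+\log(\gamma/\beta)\big)}.$$

*Bound II: using the horizon.* If $T\le\beta\Lambda_1$, the trivial bound $T$ proves the theorem. Otherwise take $z=\sqrt{\beta\Lambda_1/T}$ and $U_t=\{k:\beta o_t^{\rm el}(k)>z\}$.

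By (1), the arms outside $U_t$ contribute at most $Tz=\sqrt{\beta T\Lambda_1}$ to the regret. Lemma 4 bounds the remaining contribution by

$$C\sqrt{\beta T\Lambda_1\big(1+\log(T/(\beta\Lambda_1))\big)}.$$

The smallest of these two bounds and $T$ is at most $C\rho(\beta,\gamma,K/\sigma,T)$. Section 3.3 transfers this to the minimax regret. ∎

## 5 Conclusion and Future Directions

We determined, up to constants, the worst-case adversarial regret of strongly observable feedback graphs as a function of $\alpha$, $m$, $K$ and $T$. Directed observations can cost a second logarithm. Differences between agents can cause the same loss even when each agent's feedback is symmetric.

Several questions remain. Our bounds match over a class of graphs, but a logarithmic gap can remain for a particular graph or system, including systems with $\sigma<1$. The proof of Theorem 2 gives no efficient algorithm. It also relies on random activation and immediate sharing, so delayed or limited communication would require further work.

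## A Supplementary Proofs

### A.1 A Proof for Lemma 3

Number the charging steps in the order in which they occur. Step $n$ takes place in round $t_n$, uses the vector $w_n$, and increases the charge of arm $k$ by $\phi_n(k)$. Thus $w_n(k)=p_{t_n}(k)\phi_n(k)$. Set $w_n=\phi_n=0$ if step $n$ does not occur, and let $Z=\sum_n|w_n|$.

*Step 1: two consequences of the posterior.* The round $t_n$ is a stopping time, and $\phi_n$ is known at that time. Hence

$$w_n(k)=\mathbb E\big[\mathbf 1\{i^*=k\}\,\phi_n(k)\mid\mathcal F_{t_n}\big].$$

The increments of each charge sum to at most one. Whenever step $n$ occurs, we therefore have, coordinate by coordinate,

$$\mathbb E\Big[\sum_{n'\ge n}w_{n'}\ \Big|\ \mathcal F_{t_n}\Big]\le p_{t_n}.\tag{6}$$

Almost surely $p_t(i^*)>0$ for every $t$, so $i^*$ can lose protection only through charging steps. The probability $f$ that it does so satisfies

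$$f\le\mathbb E\sum_n\phi_n(i^*)=\mathbb EZ.\tag{7}$$

*Step 2: a rule built in hindsight.* Fix a complete history with $Z>0$. Form an auxiliary system with the same agents, whose arms are the pairs $(k,n)$ of an arm and a step. When agent $j$ pulls $(a,n')$, it observes every $(k,n)$ with $k\in N_j(a)$ and $n\le n'$.

This system has covering time at most $\gamma$. To see this, take any set of pairs. For each arm represented in it, keep the pair with the largest step number. Order the arms by these numbers, breaking ties arbitrarily. Apply the rule from the definition of $\gamma$, pulling the kept pairs. It observes every pair of the set with probability at least $1/\gamma$.

Now apply Lemma 1 to the auxiliary system and the probability vector $w_n(k)/Z$. By (1), the mean observation probability under this vector is at least $1/(2\gamma)$.

Let $Q_n$ be the part of the resulting rule that pulls pairs with step number at least $n$, multiplied by $\min\{Z,1\}$. After forgetting the step numbers, $Q_n$ is a partial rule of the original system. It satisfies

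$$\bar Q_n\le\sum_{n'\ge n}w_{n'},\qquad \sum_n\langle w_n,o_{Q_n}\rangle\ge\frac{Z\min\{Z,1\}}{2\gamma}.\tag{8}$$

*Step 3: averaging over the future.* The set of partial rules is convex. By (6) and (8), $\mathbb E[Q_n\mid\mathcal F_{t_n}]$ is a partial rule with marginal at most $p_{t_n}$. It extends to a rule with marginal $p_{t_n}$. Since $o_q$ is linear and nondecreasing in $q$, inequality (2) gives

$$\mathbb E\big[\langle w_n,o_{Q_n}\rangle\mid\mathcal F_{t_n}\big]\le\xi|w_n|.$$

Summing over $n$ and using (8), we obtain

$$\mathbb E\big[Z\min\{Z,1\}\big]\le2\gamma\xi\,\mathbb EZ.$$

The function $y^2/(1+y)$ is convex on $[0,\infty)$ and is at most $y\min\{y,1\}$. Jensen's inequality therefore gives $\mathbb EZ/(1+\mathbb EZ)\le2\gamma\xi$. By (7),

$$\frac f2\le\frac f{1+f}\le2\gamma\xi.\qquad∎$$

### A.2 A Proof for Corollary 1

*Covering times of a graph with self-loops.* Taking $S$ to be a largest independent set gives $\beta\ge\alpha$.

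The Motzkin–Straus theorem [21] states that $w^\top(I+A)w\ge1/\alpha$ for every probability vector $w$, where $A$ is the adjacency matrix of the underlying undirected graph. Every undirected edge is present in at least one direction, so

$$\sum_aw(a)\,w(N(a))\ge\frac1{2\alpha}.$$

Thus, for every $w$ supported on $S$, some $a\in S$ has $w(N(a))\ge1/(2\alpha)$. The minimax theorem gives $\beta\le2\alpha$.

Order a largest acyclic set so that its edges point forward. Only self-observations then count, so $\gamma\ge m$. Conversely, scan any ordered set from last to first, and select each arm that no previously selected arm reveals. The selected set has no backward edge, so it has at most $m$ arms. Pulling it uniformly shows that $\gamma\le m$.

The function $y(1+\log(K/y))$ increases on $[1,K]$. It follows that $\rho(\beta,m,K,T)\le\sqrt2\,\rho(\alpha,m,K,T)$. Theorems 1 and 2 now prove the first claim for graphs with all self-loops.

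*Missing self-loops.* Add the missing loops, and define $\beta$, $\gamma$ and both stages using the enlarged graph. With one agent, the only rule with marginal $p_t$ is to pull $I_t\sim p_t$. Lemma 3 remains valid for the posterior under the true feedback, because its proof does not use how the observations arise.

A loopless arm $k$ has true observation probability $1-p_t(k)$. This is at least half its value in the enlarged graph unless $p_t(k)>1/2$. At most one loopless arm is exceptional in this way in each round. Remove it from the sets $U_t$. Lemma 4 then holds with an extra factor $\sqrt2$.

For the exceptional arm $k$, use the identity $\sum_ip_t(i)\delta_t(i,k)=0$. Cauchy–Schwarz and (4) give

$$r_t(k)^2\le(1-p_t(k))\sum_{i\ne k}p_t(i)\,\delta_t(i,k)^2\le\sum_iW_t(i).$$

By (5), $\mathbb E\sum_t\sum_iW_t(i)\le K^\varepsilon/\varepsilon\le4\beta\Lambda_1$. Exceptional arms therefore add at most $2\sqrt{\beta T\Lambda_1}$ to the regret.

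*Horizons $T\ge K$.* For the parameters $(\alpha,m,K,T)$ we have $\Lambda_2\le\Lambda_1\le2\sqrt{K/\alpha}$. Hence $T/(\alpha\Lambda_1)\ge\frac12\sqrt{K/\alpha}$, which gives $\Lambda_2=\Theta(\log(em/\alpha))$. Also $\sqrt{\alpha T\Lambda_1\Lambda_2}\le2T$, so the minimum with $T$ changes only the constant. ∎

### A.3 A Proof for Theorem 3

Index the blocks by triples $(\ell,h,y)$, where $\ell,y\in\mathbb Z_r$ and $h\in\{1,\dots,r\}$. We call $\ell$ the chain and $h$ the position. Each block contains $r$ arms.

The agents are the $r^2$ affine maps $j:\mathbb Z_r\to\mathbb Z_r$. For agent $j$, call the blocks $(\ell,h,j(\ell))$ *hubs*. Its graph contains all self-loops. It also joins each hub arm, by undirected edges, to every arm of the same chain at the same or a later position.

A pull at position $h$ touches at most $r$ blocks in each position $h'\ge h$. In each earlier position it touches only the hub of its chain. Lemma 2 therefore applies with $n=r^2$ and $b=H=D=r$. For $T\ge r^3$, it gives $R_T^*\ge c\sqrt{rT}\log r$.

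It remains to bound $\beta$. Fix a nonempty set $S$. In each chain $\ell$ that meets $S$, choose an arm $a_\ell\in S$ of smallest position, and let $y_\ell$ be the third index of its block. Let agent $j$ pull $a_\ell$ for a uniformly chosen such chain with $j(\ell)=y_\ell$. If there is no such chain, it pulls any arm of $S$. When $j(\ell)=y_\ell$, pulling $a_\ell$ reveals all arms of $S$ in chain $\ell$.

The values of a random affine map are uniform and pairwise independent. Thus a given chain $\ell$ matches with probability $1/r$. Given that it matches, the expected number of other matching chains is less than one. By Jensen's inequality, chain $\ell$ is selected with probability at least $1/(2r)$. Hence $\beta\le2r$. ∎

### A.4 A Proof for Proposition 1

*(a)* Fix an algorithm with worst-case regret $R$. We may assume $R\le\sqrt{\beta T}$, which is at most $T/\beta$. Choose a set $S$ attaining $\beta$. By the minimax theorem, there is a probability vector $w$ on $S$ with $\langle w,o_q\rangle\le1/\beta$ for every partial rule that pulls only arms of $S$.

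We use independent Bernoulli rewards and put $\Delta=\frac1{10}\sqrt{\beta/T}$. Let $n_k$ be the expected number of observations of arm $k$ in a base instance where its mean is $1/2$. Changing that mean by $\pm\Delta$ gives Kullback–Leibler divergence at most $3\Delta^2n_k$ from the base instance. By Pinsker's inequality, the expected fraction of pulls of $k$ changes by at most $\Delta\sqrt{3n_k/2}$.

Suppose first that $w(k)\ge1/2$ for some $k$. The rule that always pulls $k$ shows that the agents holding $k$ have total rate at most $2/\beta$. Hence $n_k\le2T/\beta$. Let all base means be $1/2$. Raise the mean of $k$ if its expected fraction of pulls is at most $1/2$, and lower it otherwise. The fraction changes by less than $1/4$, so $R\ge T\Delta/4$.

Otherwise, let the base means be $1/2$ on $S$ and zero elsewhere. The expected number of pulls outside $S$ is at most $2R$, so

$$\sum_kw(k)n_k\le\frac T\beta+2R\le\frac{3T}\beta.$$

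Raise the mean of an arm drawn from $w$. Its expected fraction of pulls is at most $1/2$ in the base instance. By Jensen's inequality, this fraction increases by less than $1/4$. Again $R\ge T\Delta/4=\sqrt{\beta T}/40$.

*(b)* Phase $s$ lasts $2^s$ rounds and uses the rule $q_S$ for the surviving set $S$. Elimination starts once $2^s\ge C\beta\log(KT)$.

By the Chernoff and Hoeffding bounds, the following holds in all completed elimination phases with probability at least $1-1/T$. Each survivor is observed at least $2^s/(2\beta)$ times, and its empirical mean has error at most $\eta_s=C\sqrt{\beta\log(KT)/2^s}$.

Discard the arms that trail the best empirical mean by more than $2\eta_s$. The best arm survives, and every survivor has gap at most $4\eta_s$. The regret is therefore at most

$$1+\min\{T,\ C\beta\log(KT)\}+\sum_{s:\,2^s\le T}2^{s+1}\cdot4\eta_s=O\big(\sqrt{\beta T\log(KT)}\big).\qquad∎$$
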